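# Proximal gradient flow dynamics: sharp exponential rates for arbitrary proximal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal gradient flow minimizes the sum of a smooth $m_f$-strongly convex function, with condition number $\kappa$, and a convex regularizer. We study its worst-case exponential rate for every proximal parameter $\mu>0$. The rate equals $\mu m_f$ whenever $\mu m_f\le 1/2+1/(2\sqrt\kappa)$. Its supremum over $\mu$ is $1/2+1/\sqrt\kappa+O(\kappa^{-3/2})$, compared with the value $2/(\kappa+1)$ certified by a static quadratic constraint. For every fixed $\mu m_f\ge1$ we also determine the coefficient of $1/\sqrt\kappa$ exactly. The guarantees come from dynamic quadratic constraints on the gradient and the subdifferential. The matching bounds come from finite-dimensional problems whose trajectories are superpositions of spirals.

## 1. Introduction

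Sparsity penalties and hard constraints enter control and estimation problems as a nondifferentiable term added to a smooth cost. The proximal gradient flow solves such problems with a Lipschitz continuous vector field that has one design parameter, $\mu>0$. Suppose that the smooth term is $m_f$-strongly convex and has an $L_f$-Lipschitz gradient, and let $\kappa=L_f/m_f$. We ask how fast the flow converges and how much can be gained by tuning $\mu$.

The flow was studied for projections by Antipin [1] and Bolte [2], and for general regularizers by Abbas and Attouch [3]. Exponential estimates under strong convexity appear in [1], [4]. Using integral quadratic constraints (IQCs) [5], [6], Hassan-Moghaddam and Jovanović [7, Theorem 2] proved global exponential stability for $\mu<2/L_f$, with rate $1-\max\{|1-\mu m_f|,|1-\mu L_f|\}$. The largest value of this expression is $2/(\kappa+1)$.

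Davydov et al. [8, Theorem 7] showed that the flow is contracting at the same rate, and at rate $1$ if the smooth term is quadratic and $\mu>1/m_f$. They asked whether another choice of parameter and norm gives rate $1$ in general [8, Remark 8]. Gokhale, Davydov, and Bullo [9, Theorem 9] removed the restriction $\mu<2/L_f$ under a proximal Polyak–Łojasiewicz condition. For strongly convex problems with finite initial cost and $\mu\le1/m_f$, their estimate gives the rate $\mu m_f/2\le1/2$ for the distance to the minimizer.

In this paper, we bound the worst-case rate $\rho_\star$ from both sides. For all $\mu>0$, Theorems 2 and 4 give

$$\min\Big\{\mu m_f,\ \frac12+\frac1{2\sqrt\kappa}\Big\}\le\rho_\star\le\min\Big\{\mu m_f,\ \frac12+\frac1{\sqrt\kappa}\Big\}.\tag{1}$$

For $\kappa>2$ they also give

$$\frac12+\frac{\sqrt\kappa}{\kappa+1}\le\sup_{\mu>0}\rho_\star\le\frac12+\frac{\sqrt{\kappa-1}}{\kappa}.\tag{2}$$

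The two sides of (2) differ only in that $\kappa$ is replaced by $\kappa-1$. Theorem 6 determines $\lim_{\kappa\to\infty}\sqrt\kappa\,(\rho_\star-1/2)$ for each fixed $\mu m_f\ge1$. We know of no earlier guarantee above $1/2$ for large $\kappa$, and of no earlier obstruction below $\min\{\mu m_f,1\}$.

Several of our tools are borrowed. The simplest of our storage functions is a variant of the energy used in [1]–[3]. Our multipliers are of Popov and Zames–Falb type [10], with exponential weights as in [11]–[13]. Pokutta and Stellato [14] combined spirals with convex interpolation to find the exact asymptotic rate of Nesterov's method; see also [15] on the exactness of multiplier tests in unrestricted dimension. Lemma 3 adapts that idea to continuous time and two nonlinearities. Our contribution is the choice of certificates and spectra for which the two sides meet.

Section 2 fixes notation. Section 3 proves exponential stability, and Section 4 constructs slow trajectories. Section 5 and the Appendix establish the exact asymptotics, and Section 6 lists what remains open.

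## 2. Problem formulation and background

We consider the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)+g(x)$$

and the associated proximal gradient flow

$$\dot x=-x+\mathbf{prox}_{\mu g}(x-\mu\nabla f(x)),\tag{3}$$

where $\mathbf{prox}_{\mu g}=(I+\mu\partial g)^{-1}$.

**Assumption 1.** The function $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz, with $0<m_f<L_f$. The function $g$ is proper, closed, and convex.

The minimizer $x^\star$ is the only equilibrium of (3). It is *globally $\rho$-exponentially stable* if there is $C$ such that every solution satisfies

$$\|x(t)-x^\star\|\le Ce^{-\rho t}\|x(0)-x^\star\|,\qquad t\ge0.$$

For given $\mu,m_f,L_f$, let $\rho_\star$ be the supremum of all $\rho$ for which this holds for every $n$ and every pair $(f,g)$ satisfying Assumption 1. The constant $C$ may depend on the pair.

### 2.1 Normalization

Put
$$m:=\mu m_f,\qquad \ell:=\mu(L_f-m_f)=m(\kappa-1).$$
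We translate $x^\star$ to the origin, move the linear term $\langle\nabla f(0),x\rangle$ from $f$ to $g$, subtract constants, and absorb $\mu$ into both functions. Then $f=h+\frac m2\|\cdot\|^2$, where $h$ is convex with an $\ell$-Lipschitz gradient. Both $h$ and $g$ are nonnegative and vanish at $0$.

Such functions $h$ are exactly the Moreau envelopes
$$h(x)=\min_y\Big\{\varphi(y)+\frac\ell2\|x-y\|^2\Big\}$$
of closed convex functions $\varphi\ge0$ with $\varphi(0)=0$. The conjugates are related by $\varphi^*=h^*-\|\cdot\|^2/(2\ell)$. With $u=\nabla h(x)$, the flow is equivalent to

$$u\in\partial\varphi(y),\quad v\in\partial g(p),\qquad y=x-u/\ell,\quad p=x+\dot x,\quad v=-\dot x-mx-u.\tag{4}$$

### 2.2 Convexity and exponential weights

The conjugates $\varphi^*$ and $g^*$ are nonnegative. The Fenchel–Young inequality reads

$$\langle v,p\rangle\le g(p)+g^*(v),\quad\text{with equality if } v\in\partial g(p),\tag{5}$$

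and likewise for $\varphi$.

The vector field in (3) is globally Lipschitz. Hence the signals in (4) are locally Lipschitz in $t$ and bounded by $C\|x(t)\|$, with $C=C(m,\ell)$. Applying the subgradient inequality at two nearby times, in both orders, gives almost everywhere

$$\frac{d}{dt}g^*(v)=\langle p,\dot v\rangle,\qquad\langle\dot u,\dot y\rangle\ge0.\tag{6}$$

For a candidate rate $\rho$, we write
$$a:=1-\rho,\qquad b:=m-\rho,\qquad (X,U,Y,P,V):=e^{\rho t}(x,u,y,p,v).$$
The weighted signals satisfy

$$Y=X-U/\ell,\qquad P=\dot X+aX,\qquad V=-(\dot X+bX+U).\tag{7}$$

## 3. Exponential stability for every proximal parameter

The analysis in [7] treats the forward-backward map as one nonlinearity. We keep $\partial g$ and $\nabla h$ separate and give each a dissipation inequality.

**Lemma 1.** *Let Assumption 1 hold, let $\rho>0$, and let $k=\rho$ or $k=m-a$. Along every solution there are a signal $Z$ and locally Lipschitz functions $E_1,E_2\ge0$, with $E_i(0)\le C(m,\ell,\rho)\|x(0)\|^2$, such that almost everywhere*

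$$\dot E_1\le-\langle\dot X+aX,\ k\dot X+b\rho X+Z\rangle,\tag{8a}$$

$$\dot E_2\le\langle Z,\dot X+\rho X\rangle-\|Z\|^2/\ell.\tag{8b}$$

*For $k=\rho$ one can take $Z=\rho U$.*

**Proof.** For $k=\rho$, let $Z=\rho U$, $E_1=0$, and $E_2=\rho e^{2\rho t}h(x)$. Then (8a) says that $\rho\langle P,V\rangle\ge0$, which follows from (5). Inequality (8b) follows by differentiating $E_2$ and using
$$h(x)=\varphi(y)+\frac{\|u\|^2}{2\ell}\le\langle u,y\rangle+\frac{\|u\|^2}{2\ell}=\langle u,x\rangle-\frac{\|u\|^2}{2\ell}.$$

For $k=m-a$, let
$$Z=\dot U+\rho U,\qquad E_1=e^{2\rho t}g^*(v)+\tfrac12\|P\|^2,\qquad E_2=2\rho\langle U,Y\rangle.$$
By (6) and $g^*(v)\le\langle p,v\rangle$, we have $\dot E_1\le\langle P,\dot V+\rho V+\dot P\rangle$. By (7),
$$\dot V+\rho V+\dot P=-(k\dot X+b\rho X+Z),$$
which proves (8a). Finally,
$$\dot E_2=\langle\dot U+\rho U,\dot Y+\rho Y\rangle-e^{2\rho t}\langle\dot u,\dot y\rangle,$$
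and $\dot Y+\rho Y=\dot X+\rho X-Z/\ell$. Thus (8b) follows from (6). In both cases, nonnegativity and the initial bounds follow from (5). ∎

**Theorem 2.** *Let Assumption 1 hold and let $\mu>0$. Suppose that $0<\rho\le m$, $\rho<1$, and*

$$\operatorname{artanh}(2\rho-1)\le\operatorname{arsinh}\sqrt{\frac{m-\rho}{\ell}}+\operatorname{arsinh}\sqrt{\frac{\rho+\max\{m-1,0\}}{\ell}}.\tag{9}$$

*Then $x^\star$ is globally $\rho$-exponentially stable, with a constant that depends only on $m,\ell,\rho$. In particular, this holds for*

$$\rho=\min\Big\{\mu m_f,\ \frac12+\frac1{2\sqrt\kappa}\Big\}\tag{10a}$$

*and, if $\mu m_f>1$, for*

$$\rho=\frac12+\frac{\sqrt{\kappa_\mu}}{\kappa_\mu+1},\qquad\kappa_\mu:=\frac{\mu L_f-1}{\mu m_f-1}.\tag{10b}$$

**Proof.** For $\delta>0$, Lemma 1 gives

$$\begin{aligned}\frac d{dt}\Big(E_1+\delta E_2+\frac{ak+b\rho}2\|X\|^2\Big)\le{}&-k\|\dot X\|^2-ab\rho\|X\|^2-\frac\delta\ell\|Z\|^2\\&+\langle Z,(\delta\rho-a)X-(1-\delta)\dot X\rangle.\end{aligned}\tag{11}$$

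If $\rho\le1/2$, take $k=\rho$ and $\delta=1$. Since $\rho\le a$ and $\langle U,X\rangle\ge0$, the right-hand side is nonpositive. Hence $\|X(t)\|\le C\|x(0)\|$.

If $\rho>1/2$, take $k=\max\{\rho,m-a\}$. The left-hand side of (9) equals $\frac12\log(\rho/a)$. It can therefore be written as $\theta_1+\theta_2$, with
$$\theta_1,\theta_2\ge0,\qquad\sinh^2\theta_1\le k/\ell,\qquad\sinh^2\theta_2\le b/\ell.$$
Let $\delta=e^{-2\theta_1}$, so that $\delta\rho/a=e^{2\theta_2}$. Then
$$\frac{\ell(1-\delta)^2}{4\delta}\le k,\qquad\frac{\ell(\delta\rho-a)^2}{4\delta}\le ab\rho,\qquad c:=\frac{\ell(1-\delta)(\delta\rho-a)}{4\delta}\ge0.$$
The terms in (11) that contain $Z$ sum to at most
$$\frac\ell{4\delta}\|(\delta\rho-a)X-(1-\delta)\dot X\|^2\le k\|\dot X\|^2+ab\rho\|X\|^2-c\,\frac d{dt}\|X\|^2.$$
Thus $E_1+\delta E_2+\big(c+\frac{ak+b\rho}2\big)\|X\|^2$ is nonincreasing, and again $\|X(t)\|\le C\|x(0)\|$.

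It remains to check (10). The function $\xi\mapsto\operatorname{arsinh}\sqrt\xi$ is concave and vanishes at $0$, so it is subadditive. The right-hand side of (9) is therefore at least $\operatorname{arsinh}\sqrt{m/\ell}=\operatorname{artanh}\kappa^{-1/2}$, which gives (10a). If $m>1$, each of its two terms is at least $\operatorname{arsinh}\sqrt{(m-1)/\ell}=\operatorname{artanh}\kappa_\mu^{-1/2}$, which gives (10b). ∎

**Remark 1.** The example $f=m_fx^2/2$, $g=0$ shows that $\rho_\star\le\mu m_f$. Hence $\rho_\star=\mu m_f$ whenever $\mu m_f\le1/2+1/(2\sqrt\kappa)$. This threshold exceeds $2/(\kappa+1)$, so the latter value is optimal for the estimate in [7] but not for the flow. Taking $g$ to be the indicator of a point shows that $\rho_\star\le1$.

## 4. Limits on the achievable rate

We now construct slow trajectories by prescribing their spectra. From here on $s=i\omega$, and transforms are normalized by $r(t)=\frac1{2\pi}\int\hat r(s)e^{st}\,d\omega$. For $d>0$, the functions $1/(d+s)$ and $1/(d-s)$ are the transforms of $e^{-dt}\mathbf 1_{t>0}$ and $e^{dt}\mathbf 1_{t<0}$, respectively.

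### 4.1 From spectra to optimization problems

For bounded continuous $w$ and $t\ne0$, define
$$(\mathcal A_\rho w)(t):=\frac{\rho}{\cosh\rho t-1}\int_0^t\sinh(\rho(t-\tau))\,w(\tau)\,d\tau.$$
This is an average of $w$, with positive density, over the interval between $0$ and $t$. For $|t|\ge1$ the density is at most $Ce^{-\rho|\tau|}$. Two facts follow.

* The function $\mathcal A_\rho w$ extends to $t\in[-\infty,\infty]$, continuously in $(\rho,t)$. Its value is $w(0)$ at $0$ and $\rho\int_0^\infty e^{-\rho\tau}w(\pm\tau)\,d\tau$ at $\pm\infty$.
* If $w_j\to w$ boundedly and locally uniformly, then $\mathcal A_\rho w_j\to\mathcal A_\rho w$ uniformly.

For $r\in C^2$ with $r$ and $r''$ bounded, put $\Delta r:=\mathcal A_\rho(\rho^2r-r'')$. Variation of constants gives

$$r(t)=c_-e^{-\rho t}+c_+e^{\rho t}-\frac{\cosh\rho t-1}{\rho^2}\,\Delta r(t),\qquad c_\pm=\frac12\Big(r(0)\pm\frac{r'(0)}\rho\Big).\tag{12}$$

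Therefore $\Delta r\ge0$ implies

$$r(t)\le c_-e^{-\rho t}+c_+e^{\rho t}\ \ \text{for all }t,\qquad r(0)=c_-+c_+,\qquad c_\pm\ge0,\tag{13}$$

where the signs of $c_\pm$ are forced by the boundedness of $r$.

**Lemma 3.** *Let $0<\rho<1$. Let $S>0$ and $z$ be continuous functions on the imaginary axis such that*
$$S(-s)=S(s),\quad z(-s)=\overline{z(s)},\quad|z|\le C(1+|\omega|),\quad\int(1+\omega^4)S\,d\omega<\infty.$$
*Define $r_f$ and $r_g$ by*

$$\hat r_f=S\,\bar z\,(1-z),\qquad\hat r_g=-S\,(b-s+\ell\bar z)(a+s).\tag{14}$$

*Suppose that $r_g\le0=r_g(0)$ and $\inf\Delta r_f>0$. Then some finite-dimensional problem satisfying Assumption 1 has $x^\star=0$ and a solution of (3) with $\|x(t)\|=e^{-\rho t}\|x(0)\|\neq0$.*

**Proof.** Since $r_g(0)=r_g'(0)=0$ and $r_g\le0$, identity (12) gives $\Delta r_g\ge0$. To make this strict, replace $z$ by $z-\eta(a+s)$ with $\eta>0$. This adds $\eta\ell r_0$ to $r_g$, where $\hat r_0=S|a+s|^2$. The function $r_0$ is even and maximal at $0$, so (12) gives $\Delta r_0\ge\rho^2r_0(0)>0$. The functions $r_f$ and $r_f''$ change by $O(\eta)$ uniformly. For small $\eta$, both $\Delta r_f$ and $\Delta r_g$ therefore have positive infima.

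Next, truncate the measure $S\,d\omega/(2\pi)$ and replace it by a Riemann sum with masses $\sigma_j$ at $s_j=i\omega_j$, $j=1,\dots,n'$. Taking real parts, we obtain approximations of $r_f$ and $r_g$ that converge boundedly and locally uniformly, together with two derivatives. For a sufficiently accurate sum both infima remain positive. These approximations, still denoted by $r_f$ and $r_g$, satisfy (13).

In $\mathbb C^{n'}\cong\mathbb R^{2n'}$, let
$$x_j(t)=\sqrt{\sigma_j}\,e^{(s_j-\rho)t},\qquad u_j(t)=\ell z(s_j)x_j(t),$$
and define $y,p,v$ by the linear relations in (4). Then
$$\langle u(t),y(t')\rangle=\ell e^{-\rho(t+t')}r_f(t'-t),\qquad\langle v(t),p(t')\rangle=e^{-\rho(t+t')}r_g(t'-t).$$
With the constants $c_\pm$ of $r_g$, define, as in the construction of [16, §24],
$$g(\xi):=\sup_{t\ge0}\big\{\langle v(t),\xi\rangle-c_+e^{-2\rho t}\big\}.$$
This function is finite, convex, and nonnegative, and $g(0)=0$. At $\xi=p(t')$, inequality (13) bounds every term by $c_-e^{-2\rho t'}$, with equality for $t=t'$. Hence $v(t')\in\partial g(p(t'))$.

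The same construction for $\ell r_f$ gives $\varphi$ with $u(t)\in\partial\varphi(y(t))$. Thus (4) holds, and $\|x(t)\|=e^{-\rho t}\|x(0)\|$. ∎

### 4.2 A bound that holds for every parameter

**Theorem 4.** *Let $\kappa>2$ and $\bar\rho:=\frac12+\frac{\sqrt{\kappa-1}}\kappa$. For every $\mu>\bar\rho/m_f$, some finite-dimensional problem satisfying Assumption 1 has a nonconstant solution of (3) with*
$$\|x(t)-x^\star\|=e^{-\bar\rho t}\|x(0)-x^\star\|,\qquad t\ge0.$$
*Consequently, $\rho_\star\le\min\{\mu m_f,\bar\rho\}$ for every $\mu>0$.*

**Proof.** Let $\rho=\bar\rho$, so that $0<a<\rho$ and $b>0$. Put
$$q:=\sqrt{a\rho}=\frac12-\frac1\kappa,\qquad z_0:=\frac{\rho-q}{a+q}>0,\qquad z(s):=z_0\,\frac{a-s}{\rho+s}.$$
Then
$$1-z=(1+z_0)\frac{q+s}{\rho+s},\qquad b-s+\ell\bar z=\frac{D(s)}{\rho-s},$$
where $D(s):=(b-s)(\rho-s)+\ell z_0(a+s)$. Since
$$\frac{(\rho+q)(a+q)}{(\rho-q)(q-a)}=\frac{1+2q}{1-2q}=\kappa-1=\frac\ell m,$$
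we have $D(-q)=(\rho+q)(b+q-m)=q^2-\rho^2<0$. Also $D(0)>0$. Hence $D(s)=(q_1+s)(q_2+s)$ with $0<q_1<q<q_2$.

Choose $S=|(a+s)D(s)|^{-2}$, which decays like $\omega^{-6}$. Then (14) gives
$$-\hat r_g=\frac1{(\rho-s)(a-s)(q_1-s)(q_2-s)}.$$
Thus $-r_g$ is a convolution of four positive exponentials supported on $t<0$, and $r_g\le0=r_g(0)$. Moreover,
$$(\rho^2-s^2)\hat r_f=\Big(1+\frac{q-q_1}{q_1+s}\Big)\frac{z_0(1+z_0)}{(q_2+s)(a-s)(q_1-s)(q_2-s)}.$$
So $\rho^2r_f-r_f''$ is a sum of convolutions of positive exponentials, each involving both half-lines. It is strictly positive on $\mathbb R$. Hence $\Delta r_f$ is positive and continuous on $[-\infty,\infty]$, and Lemma 3 applies. The last assertion follows with Remark 1. ∎

Theorems 2 and 4 and Remark 1 prove (1). Letting $\mu\to\infty$ in (10b) and using Theorem 4 proves (2).

**Remark 2.** For $\kappa=100$, the best rate over all $\mu$ lies between $0.5990$ and $0.5995$. The estimates derived from [7] and [9] are $0.0198$ and $0.5$.

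**Remark 3.** In finite dimensions, contraction in any norm implies exponential stability at the same rate. Hence, for $\kappa>2$, no choice of $\mu$ based on $m_f$ and $L_f$ guarantees contraction at rate $1$, even if the norm may depend on $f$ and $g$. In this sense the question in [8, Remark 8] has a negative answer.

## 5. Exact asymptotics for ill-conditioned problems

For fixed $m$, Theorems 2 and 4 give different coefficients of $1/\sqrt\kappa$. We close this gap for $m\ge1$ with multipliers of higher order. A *$\rho$-multiplier* is a finite sum
$$M(s)=\alpha_0+\sum_{j\ge1}\alpha_j\frac{\rho-s}{d_j-s},$$
with all $\alpha_j\ge0$ and distinct $d_j>\rho$.

**Lemma 5.** *Let $m\ge1$, $\rho_1\in(1/2,1)$, and $\eta\in(0,1)$. Suppose that for every $\rho\in[1/2,\rho_1]$ there are $\rho$-multipliers $M,\tilde M$, with coefficients bounded uniformly in $\rho$, such that $N=(a+s)M$ and $\tilde N=(\rho+s)\tilde M$ satisfy*

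$$\begin{gathered}A:=\operatorname{Re}\tilde N\ge\eta,\qquad B:=\operatorname{Re}[(b-s)N]\ge\eta(1+\omega^2),\\|\tilde N-N|^2\le(1-\eta)\,4AB/\ell\end{gathered}\tag{15}$$

*for all $\omega$. Then $\rho_\star\ge\rho_1$.*

**Proof.** Fix a problem, and let $\rho_0$ be the supremum of its rates of global exponential stability. Theorem 2 gives $\rho_0>1/2$. Suppose that $\rho_0\le\rho_1$, and take $\rho\in[1/2,\rho_0)$.

Extend a solution to $t<0$ by $x(t)=\max\{1+t,0\}\,x(0)$, $u=\nabla h(x)$, $y=x-u/\ell$, and $p=v=0$. Both inclusions in (4) hold on $\mathbb R$. The relations (7) hold up to errors supported in $[-1,0]$ and bounded by $C\|x(0)\|$. Moreover, $X,U,Y\in H^1(\mathbb R)$ and $P,V\in L^2(\mathbb R)$.

Consider the correlations
$$r_f(\tau)=\int\langle U(t),Y(t+\tau)\rangle\,dt,\qquad r_g(\tau)=\int\langle V(t),P(t+\tau)\rangle\,dt.$$
By (5), $r_f$ satisfies (13) with $c_-=\int e^{2\rho t}\varphi(y)\,dt$ and $c_+=\int e^{2\rho t}\varphi^*(u)\,dt$. Since $r_f$ is differentiable, tangency at $0$ gives $r_f'(0)=\rho(c_+-c_-)$. In the same way $r_g$ satisfies (13), so $r_g(\tau)\le e^{\rho\tau}r_g(0)$ for $\tau\ge0$. Hence, for $d>\rho$,
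$$r_g(0)\ge0,\qquad r_g(0)-(d-\rho)\int_0^\infty e^{-d\tau}r_g\,d\tau\ge0,$$
$$\rho r_f(0)+r_f'(0)\ge0,\qquad d\,r_f(0)+r_f'(0)-(d^2-\rho^2)\int_0^\infty e^{-d\tau}r_f\,d\tau\ge0.$$
In view of the identities
$$\frac{\rho-s}{d-s}=1-\frac{d-\rho}{d-s},\qquad\frac{\rho^2-s^2}{d-s}=d+s-\frac{d^2-\rho^2}{d-s},$$
these inequalities yield the IQCs
$$\operatorname{Re}\int M\,\hat V^*\hat P\,d\omega\ge0,\qquad\operatorname{Re}\int\tilde N\,\hat U^*\hat Y\,d\omega\ge0.$$

Add them and substitute (7). Since $M$ is bounded on the imaginary axis,
$$\int\Big(B\|\hat X\|^2+\frac A\ell\|\hat U\|^2-\operatorname{Re}[(\tilde N-N)\hat U^*\hat X]\Big)d\omega\le C\|x(0)\|\big(\|x(0)\|+\|X\|_{H^1}+\|U\|_{L^2}\big).$$
By (15), the left-hand side dominates a positive multiple of $\|X\|_{H^1}^2+\|U\|_{L^2}^2$. Therefore
$$\int_0^\infty e^{2\rho t}\|x(t)\|^2dt\le C\|x(0)\|^2,$$
with $C$ independent of $\rho$ and $x(0)$. By monotone convergence, this also holds at $\rho=\rho_0$.

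We conclude with Datko's argument [17]. Let $X=e^{\rho_0t}x$ and $I(T)=\int_T^\infty\|X\|^2dt$. Restarting the flow at $T$ gives $I(T)\le C\|X(T)\|^2=-CI'(T)$, so $I(T)\le Ce^{-T/C}\|x(0)\|^2$. Since $\|\dot X\|\le C'\|X\|$, we have $\|X(T)\|^2\le2C'I(T)$. The problem is thus exponentially stable with rate $\rho_0+1/(2C)$, contradicting the definition of $\rho_0$. ∎

**Theorem 6.** *Fix $m=\mu m_f\ge1$. As $\kappa\to\infty$,*
$$\rho_\star=\frac12+\frac{\Gamma(m)+o(1)}{\sqrt\kappa},$$
*where*
$$\Gamma(m)=\sqrt{1-\frac1{2m}}\ \exp\Big(\frac1\pi\int_0^{\pi/2}\log\Big(1+\frac{\cos\theta}{2m-1}\Big)d\theta\Big).$$

**Proof.** Put $\beta=m-\frac12\ge\frac12$ and $\psi=\arg(\beta+s)$. For $\operatorname{Re}s\le0$, define

$$\Omega(s):=\sqrt\beta\,\exp\Big(\frac1\pi\int_0^{\pi/2}\log\Big(1-\frac{s\cos\theta}\beta\Big)d\theta\Big),\qquad\Lambda:=\Omega(-\tfrac12)=\sqrt m\,\Gamma(m).\tag{16}$$

The classical integral $\int_0^{\pi/2}\log(1+\xi\cos^2\theta)\,d\theta=\pi\log\frac{1+\sqrt{1+\xi}}2$ shows that, on the imaginary axis,

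$$|\Omega|^2=\tfrac12(\beta+|\beta+s|)=|\beta+s|\cos^2(\psi/2).\tag{17}$$

We must show that $\sqrt\ell\,(\rho_\star-\frac12)\to\Lambda$ as $\ell\to\infty$. The upper estimate is proved in the Appendix. For the lower estimate, fix $0<\gamma<\gamma_1<\Lambda$.

*Step 1: a multiplier at $\rho=1/2$.* For a $\frac12$-multiplier $M$ with $\alpha_0>0$, let
$$N=(\tfrac12+s)M,\qquad A_M=\operatorname{Re}N,\qquad B_M=\operatorname{Re}[(\beta-s)N].$$
On the imaginary axis,

$$N=\alpha_0(\tfrac12+s)+\sum_{j\ge1}\alpha_j\frac{\frac14+\omega^2}{d_j^2+\omega^2}(d_j+s).\tag{18}$$

Thus $A_M$ and $B_M/(1+\omega^2)$ are even rational functions of $\omega$, bounded above and away from zero. Spectral factorization gives $A_MB_M=|W|^2$. Here $W$ is real rational, has no zeros in $\operatorname{Re}s\le0$, and satisfies $W(-\frac12)>0$. Its poles are among the $d_j$ and are at most double.

The function $M$ has positive real part in $\operatorname{Re}s\le0$. So Poisson's formula applies to $J(M):=W(-\frac12)/M(-\frac12)$ and gives
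$$\log J(M)=\int\log\Big|\frac WM\Big|\,\frac{d\omega}{2\pi(\frac14+\omega^2)}.$$
With $\vartheta=\arg N$, we have
$$\Big|\frac WM\Big|^2=(\tfrac14+\omega^2)\,|\beta+s|\cos\vartheta\,\cos(\vartheta-\psi).$$
By (18) and $\beta\ge\frac12$, both $\vartheta$ and $\psi$ lie between $0$ and $\arg(\frac12+s)$. Both cosines therefore lie in $[(1+4\omega^2)^{-1/2},1]$.

Take Riemann sums of
$$\frac1\pi\int_\beta^\infty\frac{\frac12-s}{\xi-s}\,\frac{d\xi}{\sqrt{\xi-\beta}}=\frac{\frac12-s}{\sqrt{\beta-s}},$$
and add a constant $\alpha_0\downarrow0$. Along the resulting $\frac12$-multipliers, $\vartheta\to\psi/2$ pointwise. By (17), $|W/M|\to|(\frac12-s)\Omega|$. Dominated convergence and Poisson's formula give $J(M)\to\Omega(-\frac12)=\Lambda$. Fix $M$ with $J:=J(M)>\gamma_1$.

*Step 2: a correction term.* Let $R_0=(W/J-M)/(\frac12+s)$. The singularity at $-\frac12$ is removable, so $R_0$ is real and proper, with at most double poles at the $d_j$. It satisfies
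$$J^2\,|M+(\tfrac12+s)R_0|^2=A_MB_M.$$
By splitting each double pole into two nearby real poles, we approximate $R_0$ uniformly on the axis by
$$R=\xi_0+\sum_{j\ge1}\xi_j\frac{\frac12-s}{d_j-s},\qquad\xi_j\in\mathbb R,$$
over an enlarged set of poles $d_j>\frac12$. Perturb $M$ so that all its coefficients on this set are positive. Since $J>\gamma_1$ and $A_MB_M\asymp1+\omega^2$, both changes can be made so small that

$$\gamma_1^2\,|M+(\tfrac12+s)R|^2\le A_MB_M.\tag{19}$$

*Step 3: increasing the rate.* For $\frac12\le\rho\le\frac12+\gamma/\sqrt\ell$, obtain $M_\rho$ and $R_\rho$ by replacing each numerator $\frac12-s$ by $\rho-s$. Let $\tilde M_\rho=M_\rho+(2\rho-1)R_\rho$. For large $\ell$, both $M_\rho$ and $\tilde M_\rho$ are $\rho$-multipliers. In the notation of Lemma 5,
$$\tilde N-N=(2\rho-1)\big(M_\rho+(\rho+s)R_\rho\big),\qquad(2\rho-1)^2\le4\gamma^2/\ell.$$
As $\rho\to\frac12$, the functions $A$, $B/(1+\omega^2)$, and $(M_\rho+(\rho+s)R_\rho)/(1+|\omega|)$ converge uniformly in $\omega$ to their values at $\rho=\frac12$. For $A$, this follows from (18) with $\rho$ in place of $\frac12$.

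Since $\gamma<\gamma_1$, inequality (19) implies (15) for large $\ell$. Lemma 5 gives $\rho_\star\ge\frac12+\gamma/\sqrt\ell$. ∎

**Remark 4.** At $\mu=1/m_f$ the coefficient is $\Gamma(1)=e^{2G/\pi}/2\approx0.896$, where $G$ is Catalan's constant. Also $\Gamma(m)\to1$ as $m\to\infty$, in agreement with (2).

## 6. Concluding remarks

The worst-case rate of the proximal gradient flow equals $\mu m_f$ until it has passed $1/2$, and it never exceeds $1/2+1/\sqrt\kappa$. Tuning $\mu$ reaches this limit up to $O(\kappa^{-3/2})$. These results concern continuous time. The Lipschitz constant of the vector field can be of order $\mu L_f$, so they imply no corresponding speedup for the forward Euler scheme.

We have not determined $\rho_\star$ exactly for finite $\kappa$ when $\mu m_f>1/2+1/(2\sqrt\kappa)$. For fixed $\mu m_f\in(1/2,1)$, the bounds (1) give the order of $\rho_\star-1/2$ but not its leading coefficient.

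## Appendix. The upper estimate in Theorem 6

Fix $\gamma>\Lambda$. Let $\varepsilon=\ell^{-1/2}$ and $\rho=\frac12+\gamma\varepsilon$, so that $a=\frac12-\gamma\varepsilon$ and $b=\beta-\gamma\varepsilon$. We verify the hypotheses of Lemma 3 for small $\varepsilon$. Choose $\lambda>1$ so large that

$$\frac{\gamma}{\Lambda\,(1+\frac1{2\lambda})^2}>\frac1{1-\frac1{4\lambda^2}},\tag{20}$$

and put
$$\hat w_0=\frac{\sqrt{\beta-s}}{(\frac12-s)^2(1-s/\lambda)^2\,\Omega(s)},\qquad\Psi=\frac{\hat w_0}{\frac12-s}.$$

*Sign of $w_0$.* A Riemann sum in (16) turns $\sqrt\beta/\Omega$ into a product of factors $(1-\xi s)^{-\nu}$ with $\xi,\nu>0$. Each factor is the transform of a reflected gamma distribution. By Lévy's continuity theorem, $\sqrt\beta/\Omega$ is the transform of a probability measure on $(-\infty,0]$. The support of this measure contains $0$, because $1/\Omega(s)$ decays only polynomially as $s\to-\infty$. Since $\beta\ge\frac12$,
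$$\frac{\sqrt{\beta-s}}{\frac12-s}=(\beta-s)^{-1/2}\Big(1+\frac{\beta-\frac12}{\frac12-s}\Big)$$
is the transform of a positive function on $t<0$. Thus the continuous function $w_0$ is positive for $t<0$ and zero for $t\ge0$. The same holds for the inverse transform of $\Psi$.

*The spectra.* Define
$$\Phi=\frac\Psi{a+s},\qquad\Phi_0=\frac\Psi{\frac12+s},\qquad S_0=\frac{|\Phi_0|}{|\beta+s|^{1/2}},$$
and let
$$S=S_0/\varepsilon,\qquad\bar z=\Phi/S-\varepsilon^2(b-s).$$
We have $|\Phi_0|\asymp(1+|\omega|)^{-6}$ and $S_0\asymp(1+|\omega|)^{-13/2}$, so the growth conditions of Lemma 3 hold. By (14), $\hat r_g=-\ell\Psi$. Hence $r_g\le0=r_g(0)$.

For the other correlation,
$$\begin{aligned}\hat r_f&=\Phi-\varepsilon(b-s)S_0-\varepsilon S_0\Big|\frac\Phi{S_0}-\varepsilon(b-s)\Big|^2\\&=\Phi-\varepsilon T+O\big(\varepsilon^2(1+|\omega|)^{-9/2}\big),\end{aligned}$$
where, by (17),
$$T:=(\beta-s)S_0+\frac{|\Phi_0|^2}{S_0}=2|\Phi_0|\cos(\psi/2)\sqrt{\beta-s}=\frac{2\sqrt{\beta-s}}{(\frac14-s^2)^2(1-s^2/\lambda^2)}.$$
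Since $\rho^2-a^2=2\gamma\varepsilon$, we have $(\rho^2-s^2)\Phi=(a-s)\Psi+2\gamma\varepsilon\Phi$. The remainder above stays integrable after multiplication by $\rho^2-s^2$. Therefore, uniformly on $\mathbb R$,

$$\rho^2r_f-r_f''=w_0+\varepsilon w_1+O(\varepsilon^2),\qquad\hat w_1=2\gamma\Phi_0-\gamma\Psi-(\tfrac14-s^2)T.\tag{21}$$

*Sign of $w_1$.* In the left half-plane, $|\Omega|\ge\sqrt\beta$, so $\hat w_1=O(|s|^{-7/2})$ at infinity. The only singularities of $\hat w_1$ there are simple poles at $-\frac12$ and $-\lambda$, with residues
$$2\sqrt m\,\Big(\frac{\gamma}{\Lambda(1+\frac1{2\lambda})^2}-\frac1{1-\frac1{4\lambda^2}}\Big)\qquad\text{and}\qquad\frac{\lambda\sqrt{\beta+\lambda}}{\lambda^2-\frac14}.$$
Both are positive, the first by (20). Closing the contour to the left gives $w_1(t)>0$ for all $t\ge0$.

*Conclusion.* The functions $K_i=\mathcal A_\rho w_i$ are continuous on the compact set $(\rho,t)\in[\frac12,1]\times[-\infty,\infty]$. We have $K_0\ge0$, with equality only for $t\ge0$. For $t\ge0$ we have $K_1\ge2\eta$ for some $\eta>0$. On the compact set where $K_1\le\eta$, the function $K_0$ is therefore bounded away from zero. Hence $K_0+\varepsilon K_1\ge\eta\varepsilon$ everywhere for small $\varepsilon$.

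By (21), $\inf\Delta r_f\ge\eta\varepsilon-O(\varepsilon^2)>0$. Lemma 3 gives $\rho_\star\le\frac12+\gamma/\sqrt\ell$ for all large $\ell$. ∎

## References

[1] A. S. Antipin, "Minimization of convex functions on convex sets by means of differential equations," *Differential Equations*, vol. 30, no. 9, pp. 1365–1375, 1994.

[2] J. Bolte, "Continuous gradient projection method in Hilbert spaces," *J. Optim. Theory Appl.*, vol. 119, no. 2, pp. 235–259, 2003.

[3] B. Abbas and H. Attouch, "Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator," *Optimization*, vol. 64, 2015; arXiv:1403.6312.

[4] R. I. Boţ and E. R. Csetnek, "Convergence rates for forward-backward dynamical systems associated with strongly monotone inclusions," *J. Math. Anal. Appl.*, vol. 457, 2018; arXiv:1504.01863.

[5] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automat. Control*, vol. 42, no. 6, pp. 819–830, 1997.

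[6] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[7] S. Hassan-Moghaddam and M. R. Jovanović, "Proximal gradient flow and Douglas-Rachford splitting dynamics: global exponential stability via integral quadratic constraints," *Automatica*, vol. 123, 109311, 2021; arXiv:1908.09043.

[8] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo, "Time-varying convex optimization: A contraction and equilibrium tracking approach," arXiv:2305.15595.

[9] A. Gokhale, A. Davydov, and F. Bullo, "Proximal gradient dynamics: Monotonicity, exponential convergence, and applications," 2024, arXiv:2409.10664.

[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

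[11] B. Hu and P. Seiler, "Exponential decay rate conditions for uncertain linear systems using integral quadratic constraints," *IEEE Trans. Automat. Control*, vol. 61, no. 11, pp. 3631–3637, 2016.

[12] R. A. Freeman, "Noncausal Zames-Falb multipliers for tighter estimates of exponential convergence rates," in *Proc. American Control Conference*, 2018.

[13] O. Gannot, "Frequency criteria for exponential stability," 2019, arXiv:1910.10855.

[14] S. Pokutta and B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," 2026, arXiv:2610.15125.

[15] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Automat. Control*, 2024.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *J. Math. Anal. Appl.*, vol. 32, pp. 610–616, 1970.
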